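\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dint}{{\rm d}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\tv}[1]{\left\Vert #1 \right\Vert_{\rm tv}}

\title{No Black-Box Sampler is Consistent for\\ All Doubly-Intractable Distributions:\\ The Limits of Restricted Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

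\begin{document}
\maketitle

\begin{abstract}
\noindent
Monte Carlo within Metropolis (MCwM) can be stabilized by restricting it to a sublevel set of a Lyapunov function $V$, with a radius tuned to the growth of the noise. We show that, for doubly-intractable targets, every algorithm based on pointwise evaluations needs some prior knowledge of this kind. Suppose that the ideal chain is $V$-uniformly ergodic and satisfies a Lyapunov condition, with unknown constants, and that the growth rate of the noise lies in a given family. If one rate dominates the family, restricted MCwM with deterministic radii is consistent. Otherwise, already for a Gaussian prior and proposal on the real line, every such algorithm has the largest possible worst-case asymptotic error in total variation, whatever its running time. A known bound on the Lyapunov constants restores consistency, through a data-driven radius. We also find the logarithmic asymptotics of the minimax error for near-Gaussian targets with noise variance at most $\exp(|x|^q)$, $q>2$.
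\end{abstract}

\section{Introduction}

The \emph{Metropolis--Hastings} (MH) algorithm requires ratios of an unnormalized target density $\pi_u$. For a \emph{doubly-intractable distribution} these are out of reach, because
\begin{equation}\label{eq:target}
 \pi_u(x)=\frac{\rho(x)}{Z(x)},\qquad Z(x)=\int_{\mathcal Y}\bar\rho(x,y)\,r_x(\dint y),
\end{equation}
where $\rho$ and $\bar\rho$ can be evaluated but $Z$ cannot. \emph{Monte Carlo within Metropolis} (MCwM) uses an average of $N$ evaluations of $\bar\rho$ in place of $Z(x)$.

Medina-Aguayo, Rudolf and Schweizer \cite{MRS20} observed that MCwM can break down when the relative standard deviation $s(x)$ of one evaluation grows quickly in the tails. Their remedy is to reject all proposals outside $B_R=\{V\le R\}$, where $V$ is a Lyapunov function of the ideal chain. Under $V$-uniform ergodicity the error is then $O(\log R/R)$, once $N$ is large compared with the noise on $B_R$. Hence letting first $N$ and then $R$ tend to infinity recovers the target, however fast the noise grows. To get a single convergent sequence, they compute a radius $R(N)$ from the growth of the noise. We study two questions about this step:
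\begin{itemize}
 \item Can the two limits be merged without knowing the growth, by a better choice of radius or by an entirely different algorithm?
 \item When the noise is known to grow fast, how much accuracy can another algorithm gain?
\end{itemize}
We allow every randomized algorithm that learns about $\bar\rho$ through finitely many adaptively chosen evaluations. For the first question we put no bound on their number.

\noindent\textbf{A zero--two law.}
Let $\Phi$ be any family of growth rates. Consider the models whose ideal chain is $V$-uniformly ergodic and satisfies a Lyapunov condition, with unknown constants, and for which $s=O(\varphi(V))$ for some $\varphi\in\Phi$. Theorem~\ref{thm:main} shows that there are two cases. If all members of $\Phi$ are $O(\psi)$ for a single rate $\psi$, then restricted MCwM with deterministic radii is consistent. If not, then in a Gaussian setting on the real line the worst-case asymptotic total variation error of every method is $2$, the largest possible value. In that setting, therefore, whenever any method is consistent on such a class, so is the method of \cite{MRS20}.

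In particular the answer to the first question is negative. The hard models are smooth Bayesian posteriors which satisfy the hypotheses of \cite{MRS20} for every $R$. Moreover, any method that is consistent for uniformly bounded noise escapes to infinity, along a subsequence, on a model whose target is exactly standard normal (Theorem~\ref{thm:escape}). Latent variable models obey the same upper bounds in \cite{MRS20}, but for them a universally consistent method exists (Remark~\ref{rem:latent}).

\noindent\textbf{A data-driven radius.}
One additional number removes the obstruction. Given an upper bound on the ratio $L/(1-\delta)$ of the Lyapunov constants, we run $J$ chains and use in each step the largest radius that keeps their average of $V$ within a fixed budget. This needs no information on the noise. Up to a constant, it satisfies the bound of \cite{MRS20} for all admissible radii $R\le J$ simultaneously (Theorem~\ref{thm:adaptive}).

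\noindent\textbf{Finite budgets.}
We answer the second question for the class of models with $\rho(x)=e^{-x^2/2}$, $1\le Z\le2$ and $s(x)^2\le\exp(|x|^q)$, where $q>2$. It contains the log-normal example of \cite{MRS20}. The smallest worst-case error attainable with at most $T$ evaluations is
\[
 \exp\left(-\left(\tfrac12+o(1)\right)(\log T)^{2/q}\right),
\]
and restricted MCwM attains it (Theorem~\ref{thm:budget}).

\section{Preliminaries}\label{sec:prelim}

Let $G$ be a Polish space with reference measure $\mu$. A \emph{setting} consists of the objects known to the user: a measurable $\rho\colon G\to(0,\infty)$, a Markov kernel $(r_x)_{x\in G}$ into $\mathcal Y$, a proposal kernel $Q$, a measurable $V\colon G\to[1,\infty)$, and a starting point $x_0$ with $V(x_0)=1$. A \emph{model} is a measurable $\bar\rho\colon G\times\mathcal Y\to(0,\infty)$ such that, in \eqref{eq:target}, $Z$ is finite and $\pi_u$ is $\mu$-integrable. Its target is $\pi\propto\pi_u\,\dint\mu$. We write
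\[
 \norm{\nu-\nu'}_V=\sup_{|f|\le V}\abs{\nu(f)-\nu'(f)},\qquad \tv{\nu-\nu'}=\sup_{|f|\le1}\abs{\nu(f)-\nu'(f)},
\]
so that mutually singular distributions have total variation distance $2$.

For $b\colon G\times G\to[0,1]$, let $M_b$ be the kernel which proposes $z\sim Q(x,\cdot)$, moves there with probability $b(x,z)$, and otherwise stays at $x$. If $\lambda(x,z)$ is the Hastings ratio of $\pi$ and $Q$, the ideal MH kernel is $M_a$ with $a=\min\{1,\lambda\}$. We use the same hypothesis on it as \cite{MRS20}.

\begin{ass}\label{ass}
There are $C,L\in[1,\infty)$ and $\alpha,\delta\in[0,1)$ such that, for all $x\in G$ and $n\in\N$,
\[
 \norm{M_a^n(x,\cdot)-\pi}_V\le CV(x)\alpha^n,\qquad M_aV(x)\le\delta V(x)+L.
\]
\end{ass}

For independent $Y_1,\dots,Y_N\sim r_x$ put
\[
 W_N(x)=\frac1{N}\sum_{i=1}^N\frac{\bar\rho(x,Y_i)}{Z(x)},\qquad s(x)^2=\E\abs{W_1(x)-1}^2.
\]
The MCwM kernel is $M_{a_N}$, where $a_N(x,z)=\E\min\{1,\lambda(x,z)W_N(x)/W_N(z)\}$ with independent $W_N(x)$ and $W_N(z)$. The function $Z$ cancels from this ratio, and a transition costs $2N$ evaluations of $\bar\rho$. With $B_R=\{V\le R\}$ and $b^{(R)}(x,z)=\mathbf 1_{B_R}(z)b(x,z)$, the restricted MCwM kernel is $M_{a_N^{(R)}}$. Let $m_n$ and $m_{n,N}^{(R)}$ be the laws of the MH chain and of the restricted MCwM chain after $n$ steps from $x_0$, and set
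\[
 \Delta_N(R)=\sup_{x\in B_R}\frac{\big\Vert M_{a^{(R)}}(x,\cdot)-M_{a_N^{(R)}}(x,\cdot)\big\Vert_{\rm tv}}{V(x)}.
\]
We call $R$ \emph{admissible} if $R\ge e$ and $R\,\Delta_N(R)\le(1-\delta)/2$. The following is \cite[Theorem~9]{MRS20}, in the form used for Corollary~17 there.

\begin{thm}\label{thm:mrs}
Under Assumption~\ref{ass}, every admissible $R$ satisfies
\[
 \sup_{n}\tv{m_n-m_{n,N}^{(R)}}\le\frac{33\,CL(L+1)}{(1-\alpha)(1-\delta)}\cdot\frac{\log R}{R}.
\]
\end{thm}

Admissibility can be checked without the inverse moments used in \cite{MRS20}. The next lemma is an additive estimate in the spirit of \cite[Lemma~3.4]{MLR16}.

\begin{lem}\label{lem:delta}
For all $N\in\N$ and $R\ge1$ we have $\Delta_N(R)\le4N^{-1/2}\sup_{B_R}s$.
\end{lem}

Our lower bounds hold in the \emph{Gaussian setting}. Here $G=\mathcal Y=\R$, $\mu$ is Lebesgue measure, $x_0=0$, and
\[
 \rho(x)=e^{-x^2/2},\quad r_x=r=\mathcal N(0,1),\quad Q(x,\cdot)=\mathcal N(x,\gamma^2),\quad V(x)=e^{\theta x^2/2},
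\]
with arbitrary fixed $\gamma>0$ and $\theta\in(0,1)$.

\begin{lem}\label{lem:gauss}
In the Gaussian setting, a model with $\sup Z/\inf Z\le\Lambda<\infty$ satisfies Assumption~\ref{ass} with $\delta=3/4$ and with $C,\alpha,L$ depending only on $\Lambda,\gamma,\theta$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:prelim}.

An \emph{algorithm} draws a random seed and then evaluates $\bar\rho$ at a sequence of points. Each point, the decision to stop, and the output are measurable functions of the seed and of the values seen so far. These functions may depend on the setting in any way. A \emph{method} for a class of models is a sequence $(A_n)_{n\in\N}$ of algorithms, each of which stops almost surely on every model in the class. We write $\nu_n$ for the law of the output of $A_n$. The method is \emph{consistent} on a model if $\tv{\nu_n-\pi}\to0$. No uniformity over the class is required.

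\section{Consistency and the growth of the noise}\label{sec:cons}

A \emph{growth rate} is a nondecreasing function $\varphi\colon[1,\infty)\to[1,\infty)$. For a nonempty family $\Phi$ of growth rates, let $\cM(\Phi)$ be the class of models which satisfy Assumption~\ref{ass} with some constants and
\[
 \sup_{x\in G}\frac{s(x)}{\varphi(V(x))}<\infty\qquad\text{for some }\varphi\in\Phi.
\]
We call $\Phi$ \emph{dominated} if there is a growth rate $\psi$ such that $\varphi/\psi$ is bounded for each $\varphi\in\Phi$. Every countable family is dominated. The family $\Phi_{\rm all}$ of all growth rates is not, and for it the noise condition just says that $s$ is bounded on each $B_R$.

\begin{thm}\label{thm:main}
Let $\Phi$ be a nonempty family of growth rates.
\begin{enumerate}[label=(\roman*)]
 \item If $\Phi$ is dominated, there are radii $R(N)$, depending only on $\Phi$, such that in any setting and for every model in $\cM(\Phi)$,
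 \[
  \lim_{N\to\infty}\,\sup_n\tv{m_n-m_{n,N}^{(R(N))}}=0.
 \]
 In particular, returning the $N$-th state of this chain is a consistent method.
 \item If $\Phi$ is not dominated, then in the Gaussian setting every method for $\cM(\Phi)$ satisfies
 \begin{equation}\label{eq:two}
  \sup_{\bar\rho\in\cM(\Phi)}\ \limsup_{n\to\infty}\ \tv{\nu_n-\pi}=2.
 \end{equation}
 If the outputs are read as estimates of $\pi((0,\infty))$, then
 \begin{equation}\label{eq:half}
  \sup_{\bar\rho\in\cM(\Phi)}\ \limsup_{n\to\infty}\ \int\abs{z-\pi((0,\infty))}\,\nu_n(\dint z)\ge\frac12.
 \end{equation}
 Both suprema may be restricted to smooth models with $\delta=3/4$ for which $W_1(x)$ and $1/W_1(x)$ are at most $c\,\varphi(V(x))$, for some $c<\infty$ and $\varphi\in\Phi$.
\end{enumerate}
\end{thm}

In \eqref{eq:two} and \eqref{eq:half} the model is fixed before $n\to\infty$, so these statements exclude convergence at any speed. The value $1/2$ in \eqref{eq:half} is attained by always answering $1/2$.

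\subsection{Dominated growth}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\psi$ dominate $\Phi$. Let $R(N)$ be the largest integer $R\ge1$ with $R^2\psi(R)\le\sqrt N$, or $1$ if there is none. Then $R(N)\to\infty$. A model in $\cM(\Phi)$ has $s\le c\,\psi(V)$ for some $c$. For large $N$, Lemma~\ref{lem:delta} gives $R(N)\Delta_N(R(N))\le4c/R(N)$, so $R(N)$ is eventually admissible. Now apply Theorem~\ref{thm:mrs} and $\tv{m_N-\pi}\le C\alpha^N$.
\end{proof}

\subsection{Undominated growth}\label{sec:undom}

In this subsection the setting is Gaussian and $\Phi$ is not dominated. We construct models with a possible mode in each of infinitely many intervals. A mode is present where $Z$ is small. It can be removed by adding mass to $\bar\rho(x,\cdot)$ at a remote value of $y$, and no finite search can exclude that such mass exists.

For $k\in\N$ let $I_k=(-1)^k[k,k+1]$. Let $\chi_k\colon\R\to[0,1]$ be smooth, supported in $I_k$, and equal to $1$ on an interval of length $1/2$. Put $\varepsilon_k=e^{-k^3}$ and
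\[
 u_k(y)=\frac{\varepsilon_k}2+\Big(1-\frac{\varepsilon_k}2\Big)e^{-\beta_ky^2/2},\qquad\beta_k=\Big(\frac2{\varepsilon_k}-1\Big)^2-1.
\]
Then $\varepsilon_k/2\le u_k\le1=u_k(0)$ and $r(u_k)=\varepsilon_k$. For $i\in\N$ let $h_i\ge0$ be smooth and supported in $[i,i+1]$, with $r(h_i)=1$. Put $h_\infty=0$.

A \emph{configuration} is a sequence $t=(t_k)_{k\in\N}$ in $\N_0\cup\{\infty\}$ such that $S(t)=\{k\mid t_k=\infty\}$ is finite. It defines the smooth positive function
\begin{equation}\label{eq:model}
 \bar\rho_t(x,y)=1+\sum_{k\colon t_k\neq0}\chi_k(x)\big(u_k(y)+(1-\varepsilon_k)h_{t_k}(y)-1\big).
\end{equation}
Integration in $y$ gives
\[
 Z_t(x)=1-\sum_{k\in S(t)}(1-\varepsilon_k)\chi_k(x).
\]
Thus the target depends on $t$ only through $S=S(t)$, and we denote it by $\pi_S$. Since $\bar\rho_t(x,0)=1$, it is the posterior for a standard normal prior, the likelihood $\bar\rho_t(x,y)/Z_t(x)$, and the observation $y=0$. By Lemma~\ref{lem:gauss}, Assumption~\ref{ass} holds with $\delta=3/4$.

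We have $\pi_\emptyset=\mathcal N(0,1)$. If $\max S=k\ge2$, then $Z_t\ge\varepsilon_{k-1}$ outside $I_k$, while $Z_t=\varepsilon_k$ on half of $I_k$. Therefore
\begin{equation}\label{eq:conc}
 \sup_{S\colon\max S=k}\big(1-\pi_S(I_k)\big)\le2\sqrt{2\pi}\;e^{(k+1)^2/2}\,\frac{\varepsilon_k}{\varepsilon_{k-1}}\longrightarrow0\qquad(k\to\infty).
\end{equation}

Outside the intervals $I_k$ we have $W_1(x)=1$. For $x\in I_k$, the quantities $W_1(x)$, $1/W_1(x)$ and $s(x)$ are all at most $H(k,t_k)$, where
\[
 H(k,0)=1,\qquad H(k,i)=(2+\norm{h_i}_\infty)/\varepsilon_k\quad\text{for }i\in\N\cup\{\infty\}.
\]
Let $\cT$ be the set of configurations for which some $\varphi\in\Phi$ satisfies $H(k,t_k)\le\varphi(V(k))$ for all but finitely many $k$. As $V\ge V(k)$ on $I_k$, every $t\in\cT$ gives a model in $\cM(\Phi)$ with the additional properties listed in Theorem~\ref{thm:main}(ii).

A \emph{word} is a finite sequence in $\N_0\cup\{\infty\}$. An \emph{extension} of a word $w$ is a word that begins with $w$, possibly $w$ itself. We regard a word as a configuration by appending zeros. Every word lies in $\cT$, and in its model $W_1$ and $1/W_1$ are uniformly bounded.

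Fix a method for $\cM(\Phi)$, and let $\nu_n^t$ be the law of its $n$-th output on $\bar\rho_t$. The next lemma, proved in Appendix~\ref{app:cons}, is the main step. It says that a method which behaves well for one target, under all noise in the class, must at some point ignore all more remote modes.

\begin{lem}\label{lem:lock}
Let $w$ be a word, and let $\cC_1,\cC_2,\dots$ be sets of distributions that are closed in total variation. Suppose that for every $t\in\cT$ with $S(t)=S(w)$ there is a $j$ such that $\nu_n^t\in\cC_j$ for all $n\ge j$. Then there are $j\in\N$ and an extension $w'$ of $w$ such that
\[
 \nu_n^{w''}\in\cC_j\qquad\text{for all }n\ge j\text{ and all extensions }w''\text{ of }w'.
\]
\end{lem}

Note that $w''$ may contain further entries $\infty$ and so have a different target.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that \eqref{eq:two} fails with the supremum taken over $\cT$. Then there is a $c\in(0,1/2)$ such that every $t\in\cT$ satisfies $\nu_n^t\in\cC(S(t))$ for all large $n$, where
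\[
 \cC(S)=\{\nu\mid\tv{\nu-\pi_S}\le2-4c\}.
\]
By \eqref{eq:conc} there is a $k_0$ with $\pi_S(I_{\max S})>1-c$ whenever $\max S>k_0$.

Let $w_0$ consist of $k_0$ zeros. Given $w_{i-1}$, append an entry $\infty$, preceded by a zero if necessary, so that its position $k_i$ has the parity of $i$. Let $S_i$ be the set of positions of $\infty$ in the resulting word. Apply Lemma~\ref{lem:lock} to this word, with all $\cC_j$ equal to $\cC(S_i)$, and call the extension it provides $w_i$.

For any $p\in\N$ the word $w_p$ extends $w_1,\dots,w_p$. Hence, for large $n$,
\begin{equation}\label{eq:inter}
 \nu:=\nu_n^{w_p}\in\cC(S_1)\cap\dots\cap\cC(S_p).
\end{equation}
This gives $\nu(I_{k_i})\ge\pi_{S_i}(I_{k_i})-(1-2c)>c$ for $i=1,\dots,p$. The intervals are disjoint, so $p>1/c$ yields a contradiction.

For \eqref{eq:half} we may project the outputs onto $[0,1]$, which does not increase the error. If the claim fails, repeat the construction, for a suitable $c>0$, with the closed sets
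\[
 \cC(S)=\Big\{\nu\text{ on }[0,1]\ \Big|\ \int\abs{z-\pi_S((0,\infty))}\,\nu(\dint z)\le\tfrac12-c\Big\}.
\]
By \eqref{eq:inter} with $p=2$, the numbers $\pi_{S_1}((0,\infty))$ and $\pi_{S_2}((0,\infty))$ differ by at most $1-2c$. But $k_1$ is odd and $k_2$ is even, so the first is below $c$ and the second is above $1-c$.
\end{proof}

For methods that handle bounded noise, the failure occurs on the simplest target.

\begin{thm}\label{thm:escape}
In the Gaussian setting, suppose that $\Phi$ is not dominated. Let a method for $\cM(\Phi)$ be consistent on all models in that class for which $W_1$ and $1/W_1$ are uniformly bounded. Then there are a smooth model in $\cM(\Phi)$ with $Z\equiv1$, hence $\pi=\mathcal N(0,1)$, and indices $n_j\ge j$ such that
\[
 \nu_{n_j}([-j,j])<1/j\qquad\text{for all }j\in\N.
\]
\end{thm}

\begin{proof}
Otherwise Lemma~\ref{lem:lock} applies with $w=(0)$ and $\cC_j=\{\nu\mid\nu([-j,j])\ge1/j\}$, and provides $j$ and $w'$. Extend $w'$ by zeros and a final entry $\infty$ to a word $w''$. By \eqref{eq:conc} we can arrange that $\pi_{S(w'')}([-j,j])<1/j$. The method is consistent on $\bar\rho_{w''}$, so $\nu_n^{w''}\notin\cC_j$ for large $n$. This is a contradiction.
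\end{proof}

\noindent\textbf{Log-normal example I.}
In the Gaussian setting with $\theta=1/2$, the example of \cite{MRS20} can be written as $\bar\rho(x,y)=\exp(\sigma(x)y-\sigma(x)^2/2)$. It has $Z\equiv1$ and $s(x)^2=e^{\sigma(x)^2}-1$. For $\sigma(x)^2=|x|^q$ all the resulting growth rates are dominated by $\psi(R)=e^R$. So one sequence of radii works for all $q>0$.

The simulations in \cite{MRS20} show unrestricted MCwM failing for $q=2.2$. Theorem~\ref{thm:escape} shows that, for the same target and suitable noise, such a failure occurs for every method that is consistent under bounded noise. By Theorem~\ref{thm:mrs} and Lemma~\ref{lem:delta}, this includes restricted MCwM with any radii $R(N)\to\infty$ of order $o(\sqrt N)$.

\begin{rem}
It does not help to know that good radii exist. Let $\Phi$ consist of the rates with $\varphi(R)\le\log R$ for arbitrarily large $R$. This family is not dominated: given $\psi$, let $\varphi$ jump above $j\psi$ at its $j$-th jump and then stay constant until it is below $\log R$. So Theorem~\ref{thm:main}(ii) applies.
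\end{rem}

\begin{rem}\label{rem:latent}
The obstruction is specific to having $Z$ in the denominator. In the Gaussian setting, consider instead an integrable latent variable density $\pi_u=\rho Z$. Run the MH algorithm on $\R^2$ with target proportional to $\rho(x)\bar\rho(x,y)\,\dint x\,r(\dint y)$ and proposal $Q(x,\dint z)r(\dint y')$. This is the pseudo-marginal algorithm \cite{AR09} with one sample. Target and proposal have positive densities, so the chain is irreducible and aperiodic. Such an MH chain converges in total variation from every starting point \cite[Theorem~1 and Corollary~2]{Tie94}. Its first coordinate is therefore consistent, with no condition on the noise.
\end{rem}

\begin{rem}\label{rem:scope}
The proofs use only that each run inspects $\bar\rho$ on a bounded set, so they also allow evaluations of derivatives. They cover inner Markov chains of any data-dependent length, as in double MH \cite{Lia10}. By \eqref{eq:half} they also cover sign-corrected Russian roulette estimates \cite{LGASS15} built from evaluations of $\bar\rho$. Consistency results for such procedures must therefore contain hypotheses that exclude some of the models \eqref{eq:model}.

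The lower bounds are worst-case statements for a fixed observation and an infinite space $\mathcal Y$. They do not apply to algorithms that are given exact draws from $\bar\rho(x,y)r_x(\dint y)/Z(x)$, such as the exchange algorithm \cite{MGM06}, or that exploit a known formula for $\bar\rho$.
\end{rem}

\subsection{Relationship to earlier results}

The closest negative result we know is due to Jacob and Thiery \cite[Lemma~3.1]{JT15}. Without further information, nonnegative unbiased estimators of $Z$ cannot be turned into a nonnegative unbiased estimator of $1/Z$. Similarly, \cite{RCYW16} shows that general-purpose nested Monte Carlo schemes are biased. These results leave room for signed estimators and for a bias that vanishes asymptotically. Theorem~\ref{thm:main} rules out both as routes to universal consistency. The lower bounds of \cite{JPS20} concern a different matter, the cost of subsampling.

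On the positive side, \cite{AFEB16,MLR16} control the noise uniformly in the state. The bound of \cite[Section~3.1]{HRS20} requires a product of noise moments to be $\pi$-integrable, and \cite{RCYWW18} assumes Lipschitz continuity or convergence of the inner error in mean. To our knowledge, the necessity of some such hypothesis for all evaluation-based algorithms, and the exact criterion in Theorem~\ref{thm:main}, are new.

Several ideas in the proof are classical. Changing a mean by mass that is rarely seen goes back to Bahadur and Savage \cite{BS56} and is also the device of \cite{JT15}. It cannot prevent consistency at a single state, since each $Z(x)$ is consistently estimable. Topological obstructions to consistency were developed in \cite{LS60,DP94}. Lemma~\ref{lem:lock} is a version of the locking sequence argument of Blum and Blum \cite{BB75}, carried out within a prescribed family of growth rates. The resulting alternative resembles the dichotomy for eventually bounded sets of sequences in \cite{Kec77}, but needs no regularity of $\Phi$. Counting the successive limits that a problem requires is the idea behind the solvability complexity index \cite{Han11}.

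\section{Restricted Monte Carlo within Metropolis}\label{sec:mcwm}

\subsection{A data-driven radius}

We return to a general setting. The models \eqref{eq:model} share $V$ and $\delta$, but not $L$. We now show that an upper bound on $L/(1-\delta)$ can replace all knowledge of the growth of the noise. The reason is that it limits the mass of genuine remote modes, and this limit can be enforced on a population of chains.

For $u\ge1$ and a move from $x$ to $z$ define
\[
 \Gamma_u(x,z)=\begin{cases}
  z,&V(z)\le u,\\
  x,&V(x)\le u<V(z),\\
  x_0,&\text{otherwise.}
 \end{cases}
\]
Thus a move that leaves $B_u$ is undone, and a chain that neither starts nor ends in $B_u$ is restarted. Restarts are a familiar stabilizer in stochastic approximation, see \cite{AMP05}.

\begin{alg}\label{alg}
Fix $N,J\in\N$ and a budget $K\ge1$, and start $J$ chains at $x_0$. The states $X^1,\dots,X^J$ are updated in three steps.
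\begin{enumerate}
 \item Independently for each $i$, draw an unrestricted MCwM move $U^i\sim M_{a_N}(X^i,\cdot)$.
 \item Among the \emph{candidates} $1,V(X^1),\dots,V(X^J),V(U^1),\dots,V(U^J)$, let $\widehat R$ be the largest number $u$ with
 \begin{equation}\label{eq:feas}
  \sum_{i=1}^JV\big(\Gamma_u(X^i,U^i)\big)\le KJ.
 \end{equation}
 \item Replace each $X^i$ by $\Gamma_{\widehat R}(X^i,U^i)$.
\end{enumerate}
\end{alg}

The candidate $u=1$ always satisfies \eqref{eq:feas}. By symmetry all $J$ chains have the same law after $n$ steps, and we denote it by $\widehat m_n$.

\begin{thm}\label{thm:adaptive}
Let Assumption~\ref{ass} hold and let $K\ge4L/(1-\delta)$. Then for every admissible $R\le J$,
\[
 \sup_n\tv{m_n-\widehat m_n}\le\frac{23\,CK^2}{1-\alpha}\cdot\frac{\log R}R.
\]
\end{thm}

The proof is in Appendix~\ref{app:mcwm}. The bound has the form of Theorem~\ref{thm:mrs}, but $R$ is no longer an input. The price is that a step costs $2NJ$ evaluations and yields $J$ dependent samples.

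\begin{cor}\label{cor:K}
Fix $K$. Run Algorithm~\ref{alg} with $J=N$ for $N$ steps and return $X^1$. This method is consistent on every model in $\cM(\Phi_{\rm all})$ which satisfies Assumption~\ref{ass} with $4L/(1-\delta)\le K$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:delta}, any fixed $R\ge e$ is admissible and at most $J$ for large $N$. Apply Theorem~\ref{thm:adaptive} and $\tv{m_N-\pi}\le C\alpha^N$, and let $R\to\infty$.
\end{proof}

As $K$ increases, the classes in Corollary~\ref{cor:K} exhaust $\cM(\Phi_{\rm all})$. Yet in the Gaussian setting, by Theorem~\ref{thm:main}(ii), no rule for choosing $K=K(N)$ is consistent on their union. This holds for deterministic and data-driven rules alike.

\subsection{Finite budgets}

In the Gaussian setting, $T$ evaluations cannot resolve a region where the noise variance may be as large as $T$.

\begin{prop}\label{prop:budget}
In the Gaussian setting, let $T\in\N$, $b\ge1$ and $D=\{|x|\ge b\}$, and let $p$ be the standard normal measure of $D$. Every algorithm that uses at most $T$ evaluations has total variation error at least $p/6$ on some model with
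\[
 1\le Z\le2,\qquad W_1\ge1/2,\qquad s^2\le T\cdot\mathbf 1_D.
\]
\end{prop}

\begin{proof}
Partition $\R$ into intervals $E_1,\dots,E_{4T}$ of equal $r$-measure. Put $\bar\rho_0\equiv1$ and
\[
 \bar\rho_j(x,y)=1+4T\,\mathbf 1_D(x)\mathbf 1_{E_j}(y),\qquad j=1,\dots,4T.
\]
For $j\ge1$ we have $Z=1+\mathbf 1_D$, so all these models satisfy the stated bounds. The target mass of $D$ is $p$ for $j=0$. For $j\ge1$ it is $p/(2-p)\le3p/5$, because $p\le1/3$.

Let $\nu^j$ be the output law on $\bar\rho_j$, and let $\eta$ be the largest of the $4T+1$ errors. A run on $\bar\rho_0$ meets at most $T$ of the intervals. With the same seed, the run on $\bar\rho_j$ is therefore identical for at least three quarters of the indices $j\ge1$. Averaging over the seed and over $j$ gives
\[
 \frac{3p}5+\frac\eta2\ \ge\ \frac1{4T}\sum_{j=1}^{4T}\nu^j(D)\ \ge\ \frac34\,\nu^0(D)\ \ge\ \frac34\Big(p-\frac\eta2\Big).
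\]
Hence $\eta\ge6p/35\ge p/6$.
\end{proof}

Let $\mathcal G_q$ be the class of models in the Gaussian setting with $1\le Z\le2$ and $s(x)^2\le\exp(|x|^q)$. Let $e_T(q)$ be the infimum, over algorithms using at most $T$ evaluations, of the worst-case total variation error on $\mathcal G_q$. Neither object depends on $\theta$.

\begin{thm}\label{thm:budget}
For every $q>2$,
\[
 \lim_{T\to\infty}\frac{\log e_T(q)}{(\log T)^{2/q}}=-\frac12.
\]
The constant $1/2$ is approached arbitrarily closely by restricted MCwM, and by Algorithm~\ref{alg} with parameters that do not depend on $q$.
\end{thm}

\begin{proof}
For $T\ge3$ and $b=(\log T)^{1/q}$, the models of Proposition~\ref{prop:budget} lie in $\mathcal G_q$. Moreover $\log p=-(1/2+o(1))b^2$. This gives the lower bound.

For the upper bound fix $\theta\in(0,1)$. Lemma~\ref{lem:gauss} provides $\delta=3/4$ and constants $C,\alpha,L$ that are valid for all models with $1\le Z\le2$. Run Algorithm~\ref{alg} for $n$ steps with
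\[
 K=16L,\qquad N=\lfloor T^\theta\rfloor,\qquad J=n=\lfloor T^{(1-\theta)/3}\rfloor.
\]
For large $T$ this takes $2NJn\le T$ evaluations. Let $R=V(b')$ with $b'=(\theta^2\log T)^{1/q}$, so that
\[
 \log R=\tfrac12\,\theta^{1+4/q}(\log T)^{2/q}.
\]
Since $q>2$, we have $R=T^{o(1)}$. On $B_R=[-b',b']$ we have $s\le T^{\theta^2/2}$, so Lemma~\ref{lem:delta} gives $R\Delta_N(R)\le T^{(\theta^2-\theta)/2+o(1)}\to0$, uniformly on $\mathcal G_q$. Thus $R$ is admissible and at most $J$ for large $T$. By Theorem~\ref{thm:adaptive} the error is at most $O(\log R/R)+C\alpha^n=R^{-1+o(1)}$. By Theorem~\ref{thm:mrs} the same holds for restricted MCwM with radius $R$. Finally let $\theta\uparrow1$.
\end{proof}

\noindent\textbf{Log-normal example II.}
The example with $\sigma(x)^2=|x|^{2.2}$ belongs to $\mathcal G_{2.2}$. From its moments, \cite{MRS20} derives an error bound $\exp(-(c+o(1))(\log N)^{10/11})$ with $c=2^{-10/11}/6\approx0.089$. Theorem~\ref{thm:budget} raises the constant to $1/2$. It also shows that, on this moment class, no algorithm improves either the new constant or the power $10/11$. The inverse moment bounds of \cite{MRS20} would not change this, since the hard models have $W_1\ge1/2$ on $D$ and $W_1=1$ elsewhere. The lower bound is a statement about the class, not about the single log-normal model.

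\appendix
\section{Technical proofs}

\subsection{Proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
For $w>0$ put $\omega(w)=1-e^{-|\log w|}$. Then $\omega(w)\le|w-1|$ and $\omega(w/w')\le\omega(w)+\omega(w')$. The numbers $\min\{1,\lambda w\}$ and $\min\{1,\lambda\}$ lie in $[0,1]$ and are within a factor $e^{|\log w|}$ of each other, so they differ by at most $\omega(w)$. Consequently
\[
 \abs{a_N(x,z)-a(x,z)}\le\E\abs{W_N(x)-1}+\E\abs{W_N(z)-1}\le\frac{s(x)+s(z)}{\sqrt N}.
\]
The numerator in the definition of $\Delta_N(R)$ is at most $2\int_{B_R}\abs{a_N(x,z)-a(x,z)}\,Q(x,\dint z)$, and $V\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Put $d=(x^2-z^2)/2$. Then $e^d/\Lambda\le\lambda(x,z)\le\Lambda e^d$ and $V(z)/V(x)=e^{-\theta d}$. Hence, for a standard normal $\xi$,
\[
 \frac{M_aV(x)}{V(x)}\le\E F\Big(-x\gamma\xi-\frac{\gamma^2\xi^2}2\Big),
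\]
where
\[
 F(d)=1-\min\{1,e^d/\Lambda\}+\min\{1,\Lambda e^d\}\,e^{-\theta d}.
\]
We have $0\le F\le1+\Lambda^\theta$, and $F$ tends to $1$ at $-\infty$ and to $0$ at $+\infty$. By dominated convergence the expectation tends to $1/2$ as $|x|\to\infty$. Choose $b$ such that it is at most $3/4$ for $|x|>b$. Then $M_aV\le\frac34V+L$ with $L=(1+\Lambda^\theta)V(b)$.

Each $B_R$ is a compact interval. For $x,z\in B_R$, both $a(x,z)$ and the proposal density have positive lower bounds depending only on $R,\Lambda,\gamma,\theta$. This gives a one-step minorization on $B_R$. Harris' theorem \cite[Theorems~1.2 and~1.3]{HM11} states that a Lyapunov condition, together with a one-step minorization on $B_R$ for some $R>2L/(1-\delta)$, implies $V$-uniform ergodicity with constants determined by those of the two conditions.
\end{proof}

\subsection{Proofs of Section~\ref{sec:cons}}\label{app:cons}

We first record that an algorithm essentially sees only a bounded part of the model.

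\begin{lem}\label{lem:local}
Let $v$ be a word, let $n\in\N$, and let $\cC$ be closed in total variation with $\nu_n^v\notin\cC$. Then there is a $b\in\N$ such that $\nu_n^t\notin\cC$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
 \item $t$ arises from $v$ by replacing some entries $\infty$ by integers larger than $b$;
 \item $t\in\cT$ has the same first $b$ entries as the configuration $v$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\eta>0$ smaller than the distance from $\nu_n^v$ to $\cC$. On $\bar\rho_v$ the algorithm $A_n$ makes finitely many evaluations almost surely. So for some $b$ they all lie in $[-b,b]^2$ with probability at least $1-\eta/2$. In both cases \eqref{eq:model} gives $\bar\rho_t=\bar\rho_v$ on $[-b,b]^2$. On this event the two runs with the same seed coincide, and hence $\tv{\nu_n^t-\nu_n^v}\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
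Suppose that the conclusion fails. Let $\cW$ be the countable set of extensions $v$ of $w$ with $S(v)=S(w)$, and write $|v|$ for the length of $v$.

\emph{Step 1: bad extensions.} Let $v\in\cW$, $j\in\N$ and $\ell\ge|v|$. Pad $v$ with zeros to length $\ell$. Since the conclusion fails, the padded word has an extension $v^+$ such that
\begin{equation}\label{eq:bad}
 \nu_n^{v^+}\notin\cC_j\qquad\text{for some }n\ge j.
\end{equation}
By Lemma~\ref{lem:local}(a) we can replace all entries $\infty$ beyond position $\ell$ by large integers and keep \eqref{eq:bad}. Thus we may take $v^+\in\cW$. Fix one such word $v^+(v,j,\ell)$ for each triple, and put
\[
 g_{v,j}(\ell)=\max_kH\big(k,v^+(v,j,\ell)_k\big)<\infty.
\]

\emph{Step 2: choice of the growth rate.} There are countably many functions $g_{v,j}$. By diagonalization there is a nondecreasing $g\colon\N\to[1,\infty)$ such that, for each pair $(v,j)$, we have $g(\ell)\ge g_{v,j}(\ell)$ for all large $\ell$. We claim that some $\varphi\in\Phi$ satisfies
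\begin{equation}\label{eq:io}
 \varphi(V(\ell))\ge g(\ell)\qquad\text{for infinitely many }\ell.
\end{equation}
Indeed, let $\ell(R)$ be the smallest $\ell\in\N$ with $V(\ell)\ge R$, and put $\psi(R)=g(\ell(R))$. If the claim were false, every $\varphi\in\Phi$ would satisfy $\varphi(R)\le\varphi(V(\ell(R)))<\psi(R)$ for all large $R$. Then the growth rate $\psi$ would dominate $\Phi$. Fix $\varphi$ as in \eqref{eq:io}.

\emph{Step 3: one model with infinitely many failures.} We construct words $v^0=w,v^1,v^2,\dots$ in $\cW$, each a strictly longer extension of the previous one. Given $v^{j-1}$, choose $\ell\ge|v^{j-1}|$ with
\[
 \varphi(V(\ell))\ge g(\ell)\ge g_{v^{j-1},j}(\ell).
\]
Take $v^+=v^+(v^{j-1},j,\ell)$, and let $n_j\ge j$ be an index as in \eqref{eq:bad}. The new nonzero entries of $v^+$ have positions $k>\ell$. Since $\varphi$ is nondecreasing, they satisfy
\begin{equation}\label{eq:newentries}
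 H(k,v^+_k)\le\varphi(V(\ell))\le\varphi(V(k)).
\end{equation}
By Lemma~\ref{lem:local}(b), we can append at least one zero to $v^+$ and obtain a word $v^j$ such that $\nu_{n_j}^t\notin\cC_j$ for every $t\in\cT$ beginning with $v^j$.

Let $t$ be the sequence that begins with every $v^j$. Then $S(t)=S(w)$. By \eqref{eq:newentries}, $H(k,t_k)\le\varphi(V(k))$ for all $k>|w|$, so $t\in\cT$. For every $j$ we have $n_j\ge j$ and $\nu_{n_j}^t\notin\cC_j$. This contradicts the hypothesis of the lemma.
\end{proof}

\subsection{Proofs of Section~\ref{sec:mcwm}}\label{app:mcwm}

A single chain of Algorithm~\ref{alg} is not Markov. We therefore state the telescoping argument of \cite{Mit05} and \cite[Lemma~4]{MRS20} for a sequence of distributions.

\begin{lem}\label{lem:tele}
Let Assumption~\ref{ass} hold, and let $K\ge L/(1-\delta)$ and $R\ge e$. Suppose that distributions $p_n$ satisfy $p_0=m_0$, $p_n(V)\le K$ and $\tv{p_{n+1}-p_nM_a}\le\eta$ for all $n$. Then
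\[
 \sup_n\tv{p_n-m_n}\le\frac{2\eta\log R+2CK/R}{1-\alpha}.
\]
\end{lem}

\begin{proof}
Put $d_i=p_{i+1}-p_iM_a$, so that $p_n-m_n=\sum_{i<n}d_iM_a^{n-1-i}$. We have $d_i(G)=0$ and $|d_i|(V)\le K+\delta K+L\le2K$. Hence $\tv{d_iM_a^j}\le2CK\alpha^j$ for $j\ge1$, and also $\tv{d_iM_a^j}\le\eta$ for $j\ge0$. Let $j_0=\lceil\log R/(1-\alpha)\rceil$. Use the second bound for $j<j_0$ and the first for $j\ge j_0$. The claim follows from $j_0\le2\log R/(1-\alpha)$ and $\alpha^{j_0}\le1/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The following properties are checked from the three cases in the definition of $\Gamma$. For $1\le v\le v'$ and $x,z\in G$:
\begin{enumerate}[label=(G\arabic*)]
 \item $V(\Gamma_v(x,z))\le\min\{v,V(z)\}$.
 \item If $\Gamma_v(x,z)\ne\Gamma_{v'}(x,z)$, then $V(\Gamma_{v'}(x,z))>v$. In particular $V(\Gamma_v(x,z))$ is nondecreasing in $v$.
 \item If $x\in B_{v'}$, then $\Gamma_v(x,z)=\Gamma_v(x,\Gamma_{v'}(x,z))$.
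\end{enumerate}
Fix an admissible $R\le J$ and put $u=R/2\ge1$. Let $P(x,\cdot)$ be the law of $\Gamma_u(x,U)$ with $U\sim M_{a_N}(x,\cdot)$. Let $P'(x,\cdot)$ be the law of $\Gamma_u(x,U')$ with $U'\sim M_a(x,\cdot)$.

\emph{Step 1: the fixed radius $u$.} For $x\in B_R$, the variables $\Gamma_R(x,U)$ and $\Gamma_R(x,U')$ have laws $M_{a_N^{(R)}}(x,\cdot)$ and $M_{a^{(R)}}(x,\cdot)$. By (G3) and admissibility,
\begin{equation}\label{eq:PP}
 \tv{P(x,\cdot)-P'(x,\cdot)}\le\Delta_N(R)V(x)\le\frac{1-\delta}{2R}\,V(x),\qquad x\in B_R.
\end{equation}
By (G1), both laws are carried by $B_u$, and $P'V\le M_aV$. So $PV(x)\le\delta V(x)+L+\frac{1-\delta}4V(x)$ for $x\in B_R$. For $x\notin B_R$ we have $PV(x)\le u\le V(x)/2$. Altogether,
\begin{equation}\label{eq:drift}
 PV(x)\le\frac{1+\delta}2\,V(x)+L,\qquad x\in G.
\end{equation}
For $x\in B_u$, Markov's inequality gives
\[
 \tv{P'(x,\cdot)-M_a(x,\cdot)}\le2M_a(x,B_u^c)\le4M_aV(x)/R.
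\]
For $x\notin B_u$ we have $2\le4V(x)/R$. Together with \eqref{eq:PP} this yields
\begin{equation}\label{eq:onestep}
 \tv{P(x,\cdot)-M_a(x,\cdot)}\le\frac{4V(x)+4M_aV(x)}R,\qquad x\in G.
\end{equation}

\emph{Step 2: the radius $\widehat R$ acts like $u$ on most chains.} Condition on the current states $X^1,\dots,X^J$. They satisfy $\sum_iV(X^i)\le\tau:=KJ$. Put $\xi_i=V(\Gamma_u(X^i,U^i))$ and $d=(1-\delta)\tau/4$. By \eqref{eq:drift} and $L\le(1-\delta)K/4$,
\begin{equation}\label{eq:slack}
 \sum_i\E\xi_i\le\frac{1+\delta}2\,\tau+LJ\le\tau-d.
\end{equation}
Call $i$ \emph{affected} if $\Gamma_{\widehat R}(X^i,U^i)\ne\Gamma_u(X^i,U^i)$.

If $\widehat R\ge u$, then by (G2) every affected chain ends outside $B_u$. By \eqref{eq:feas} there are at most $\tau/u=2KJ/R$ such chains.

If $\widehat R<u$ and $i$ is affected, then $\xi_i>\widehat R$ by (G2). Since $\xi_i$ is a candidate, it violates \eqref{eq:feas}. By (G1) the event
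\[
 F_i=\Big\{\xi_i+\sum_{j\ne i}V\big(\Gamma_{\xi_i}(X^j,U^j)\big)>\tau\Big\}
\]
therefore occurs. To bound its probability, condition also on $U^i$ and write $v=\xi_i\le u$. The terms with $j\ne i$ are independent, and by (G1) and (G2) they are at most $\min\{v,\xi_j\}$. By \eqref{eq:slack}, their sum has mean at most $\tau-d$ and variance at most $v\tau$. For $v\le d/2$, Chebyshev's inequality bounds the conditional probability of $F_i$ by $4v\tau/d^2$. For $v>d/2$ this bound exceeds $1$ and holds trivially. Hence
\[
 \sum_i\mathbb P(F_i)\le\frac{4\tau}{d^2}\sum_i\E\xi_i\le\frac{4\tau^2}{d^2}=\frac{64}{(1-\delta)^2}\le4K^2.
\]
The expected number of affected chains is thus at most $2KJ/R+4K^2$. Now remove the conditioning. By exchangeability and $J\ge R$, the first chain is affected with probability at most $(2K+4K^2)/R$. Therefore
\begin{equation}\label{eq:affected}
 \tv{\widehat m_{n+1}-\widehat m_nP}\le\frac{4K+8K^2}R.
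\end{equation}

\emph{Step 3: conclusion.} Exchangeability and \eqref{eq:feas} give $\widehat m_n(V)\le K$, and hence $\widehat m_n(M_aV)\le\delta K+L\le K$. From \eqref{eq:onestep}, \eqref{eq:affected} and $K\ge4$ we obtain
\[
 \tv{\widehat m_{n+1}-\widehat m_nM_a}\le\frac{12K+8K^2}R\le\frac{11K^2}R.
\]
Lemma~\ref{lem:tele} now bounds the error by $(22K^2\log R+2CK)/((1-\alpha)R)$, which implies the theorem.
\end{proof}

\end{document}
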